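# A Sharp Cycle-Rank Threshold for Stable, Local, Linear Algorithms in Initialization-Free Aggregative Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some distributed algorithms for aggregative optimization converge exactly from every initial state. We determine the cost of this property for time-invariant iterations that are linear on quadratic problems, use the same coefficients on every lift of a base graph, have convergent states, and amplify state errors by a uniformly bounded factor. Let $l$ be the dimension of the aggregate, $\beta\ge2$ the number of independent cycles of the base graph, and $\lambda$ the algebraic connectivity of a lift. If such an iteration has fewer than $2l\beta$ linear conserved quantities, its settling time on a well-conditioned quadratic problem is $\Omega(\lambda^{-2})$ along a sequence of lifts. With exactly $2l\beta$, the order $\lambda^{-1}$ is attainable up to a logarithm, and this order is optimal in the class. Any exponent below two therefore requires memory linear in the degree. The Douglas-Rachford algorithm of Huang and Hu, with fixed parameters and a strongly connected orientation, lies on the slow side of the threshold.

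## I. Introduction

In aggregative optimization, the cost of each agent depends on its own decision and on an average of all decisions. Tracking methods such as [2] estimate this average by preserving a network-wide sum, so a corrupted state can bias their limit permanently. Huang and Hu [1] avoid this invariance requirement through a primal decomposition solved by Douglas-Rachford (DR) splitting. Their algorithm converges from any state, its step sizes can be chosen locally, and its memory per agent is linear in the number of neighbors. No rate is proved in [1]. We ask how far the memory and the speed can be improved while the other properties are kept.

Several related designs are known. Proportional-integral estimators tolerate arbitrary initialization with constant memory per agent [3], and they can be accelerated when the Laplacian spectrum lies in a known interval [4]. The self-healing methods of [5] use a single Laplacian, at the price of states that grow with time. The method of [6] obtains robustness from one variable per neighbor, and its analysis exhibits conserved quantities that do not affect the decisions. The cost of converting node variables into edge flows is studied in [7].

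Among lower bounds, that of [8] for black-box methods has order $\lambda^{-1/2}$ in the spectral gap. Closer to our question, Olshevsky and Tsitsiklis [9] prove that smooth averaging with one scalar per agent takes time of order at least $\lambda^{-1}$ on a path, and they ask what extra variables can gain. Limits of local feedback on tori are derived in [10]. We know of no earlier result that ties the speed of initialization-free algorithms to the cycle space, or that forces their memory to grow with the degree.

We work with the linear time-invariant local rules of Section II, assuming convergent states and bounded amplification, over a base graph with $\beta\ge2$ independent cycles. Our contributions are as follows:

a) Every such rule needs $\Omega(\lambda^{-1})$ iterations on some lifts. If it has fewer than $2l\beta$ conserved quantities, it needs $\Omega(\lambda^{-2})$.

b) The algorithm of [1], with fixed parameters and a strongly connected orientation, needs $\Omega(\lambda^{-2})$ iterations on some lifts, although it stores $3l$ scalars per edge.

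c) The threshold and both exponents are attained by two standard primal-dual iterations, which also converge on convex problems that have a Karush-Kuhn-Tucker (KKT) point.

Thus a fast rule that does not rely on any invariant must nevertheless possess $2l$ invariants for every independent cycle. The proof borrows graph coverings from distributed computing [11], the first-order corrector from homogenization [12], and the idea of discretizing a group action with a spectral gap from the theory of expanders; see [13].

*Basic Notations:* Vectors carry the Euclidean norm. Functions on a probability space carry the $L^2$ norm, and finite sets carry the uniform measure. For a connected graph $\mathcal G$ with $N$ nodes and $E$ edges, $\lambda(\mathcal G)$ is the second smallest eigenvalue of its Laplacian, and $E-N+1$ is its cycle rank. Positive constants $c,C$ may change from line to line. In the lower bounds they may depend on the base graph and the rule, but not on the lift.

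## II. Problem Formulation and Preliminaries

### A. The Aggregative Problem

A connected network of $N$ agents seeks to solve

$$
\operatorname*{minimize}_{x_i\in\mathbb R^{n_i}}\ \sum_i f_i(x_i,s(x)),\qquad s(x):=\frac1N\sum_jA_jx_j\in\mathbb R^l, \tag{1}
$$

where each $f_i$ is closed, convex and proper. The problem of [1] takes this form after a linear change of variables, with its local and resource constraints absorbed into the $f_i$.

All lower bounds use one test problem. Agent $i$ has data $u_i\in\mathbb R^{2l}$ and decision $x_i=[x_i';x_i'']\in\mathbb R^{2l}$, and

$$
f_i(x_i,z)=\tfrac12\|x_i-u_i\|^2+\tfrac12\|x_i''-z\|^2,\qquad A_i=[I_l,0]. \tag{2}
$$

These costs are smooth and jointly strongly convex. Writing a bar for the average over agents, the optimality conditions are $x_i'+s-\bar x''=u_i'$ and $2x_i''-s=u_i''$. Hence

$$
x_i^*=Su_i+\Gamma\bar u,\qquad
S=\begin{bmatrix}1&0\\0&\frac12\end{bmatrix}\otimes I_l,\qquad
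\Gamma=\frac16\begin{bmatrix}-2&2\\2&1\end{bmatrix}\otimes I_l. \tag{3}
$$

The matrix $\Gamma$ is invertible.

### B. Lifts and Local Rules

Fix a connected base graph $\mathcal H$ with cycle rank $\beta$, and orient its edges. A *lift* of $\mathcal H$ is specified by a finite set $V$ and a permutation $\pi_e$ of $V$ for each edge $e=(i,j)$. Its agents are the pairs $(i,v)$, and its links join $(i,v)$ to $(j,\pi_ev)$. A walk $w$ from $i$ to $j$, which may traverse edges in either direction, lifts to a walk from $(i,v)$ to an agent denoted $(j,wv)$.

A *local rule* for (2) assigns matrices $\mathsf A_w,\mathsf B_w,\mathsf C_w,\mathsf D_w$ to finitely many walks of $\mathcal H$. On any lift it runs

$$
\begin{aligned}
\psi_{i,v}^{k+1}&=\sum_{j}\sum_{w:i\to j}\big(\mathsf A_w\psi^k_{j,wv}+\mathsf B_wu_{j,wv}\big),\\
x_{i,v}^{k}&=\sum_{j}\sum_{w:i\to j}\big(\mathsf C_w\psi^k_{j,wv}+\mathsf D_wu_{j,wv}\big).
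\end{aligned} \tag{4}
$$

The state $\psi$ contains everything except the data that is kept between iterations. Edge variables are assigned to an endpoint. Agents may have different state dimensions, treat neighbors differently, mix coordinates, and communicate several times per iteration. Gradient and proximal steps on (2) are linear, so both are allowed.

For example, suppose that agents compute their coefficients from labeled neighborhoods of a fixed radius $R$. Labels may include ports, weights and locally distinct names. If $\mathcal H$ has girth above $2R+1$, its lifts have the same labeled neighborhoods, so the algorithm is a local rule. The model excludes tuning to $\lambda$, a precomputed spanning tree of the actual network, and iteration-dependent coefficients.

**Assumption 1** (Arbitrary Initialization). On $\mathcal H$, for every $u$ and $\psi^0$, the state $\psi^k$ converges and $x^k\to x^*$.

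**Assumption 2** (Bounded Amplification). There is a constant $K$ such that, on every lift, any two runs with the same data satisfy $\|\psi^k-\tilde\psi^k\|\le K\|\psi^0-\tilde\psi^0\|$ for all $k$.

Assumption 2 holds whenever the iteration is nonexpansive in the norm of a design matrix whose condition number is bounded over all lifts.

Let $m$ be the dimension of the space of linear functions of the state on $\mathcal H$ that are constant along all runs. We call $m$ the *number of conserved quantities*. Under Assumption 1, a function conserved for $u=0$ is conserved for every $u$, since otherwise it would grow linearly. Thus $m$ is also the dimension of the space of fixed points on $\mathcal H$ for $u=0$.

The *settling time* $T_\varepsilon(\mathcal G)$ is the least $k$ such that, on $\mathcal G$ and from $\psi^0=0$,

$$
\|x^j-x^*\|\le\varepsilon\|u\|\qquad\text{for all }j\ge k\text{ and all }u.
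$$

It is infinite if no such $k$ exists. The lower bounds therefore apply even when no fault occurs.

## III. Lower Bounds for Local Rules

### A. The Threshold

**Theorem 1.** *Suppose $\beta\ge2$ and a local rule satisfies Assumptions 1 and 2. There are $\varepsilon,c>0$ and connected lifts $\mathcal G_q$ with $\lambda(\mathcal G_q)\to0$ such that*

$$
T_\varepsilon(\mathcal G_q)\ge
\begin{cases}
c\,\lambda(\mathcal G_q)^{-2},& m<2l\beta,\\
c\,\lambda(\mathcal G_q)^{-1},& m\ge2l\beta.
\end{cases}
$$

*The same conclusion holds for an iteration of the form (4), with fixed walks and state dimensions, whose coefficients depend on the number $N$ of agents and converge to those of this rule as $N\to\infty$.*

*Proof.* See Appendix D, which combines the four lemmas below. ∎

**Corollary 1.** *Let $\mathcal H$ be $\Delta$-regular with $\Delta\ge3$. A local rule that satisfies Assumptions 1 and 2 and stores on average at most $l(\Delta-2)$ scalars per agent obeys the $\lambda^{-2}$ bound of Theorem 1.*

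*Proof.* The number $m$ is at most the total state dimension on $\mathcal H$, which is at most $2l(\beta-1)$. ∎

### B. A Direction Missed by the Conserved Quantities

We only use lifts with $\pi_e=\mathrm{id}$ on a fixed spanning tree of $\mathcal H$. Number the other edges $1,\dots,\beta$. Give all agents $(i,v)$ with the same $v$ the same data $u(v)$, and stack their states into $\psi(v)\in\mathbb R^n$. Let $o^k(v)$ be the average over $i$ of $x^k_{i,v}-Su(v)$. By (3), $o^k$ is an averaged error whenever $\bar u=0$.

After regrouping coefficients, (4) becomes

$$
\psi^{k+1}=\mathsf A\psi^k+\mathsf Bu,\qquad o^k=\mathsf C\psi^k+\mathsf Du, \tag{5}
$$

where $(\mathsf A\psi)(v)=\sum_w\mathsf A_w\psi(wv)$, and likewise for $\mathsf B,\mathsf C,\mathsf D$. From now on $w$ ranges over finitely many words in $\pi_1^{\pm1},\dots,\pi_\beta^{\pm1}$. Formula (5) makes sense on any probability space with $\beta$ measure-preserving bijections. The one-point space gives $\mathcal H$ itself, with matrices $\mathsf A_{\mathcal H}=\sum_w\mathsf A_w$, and so on.

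For $\theta=(\theta_1,\dots,\theta_\beta)\in(\mathbb R^{2l})^\beta$, let $\theta(w)$ be the sum of $\pm\theta_e$ over the letters $\pi_e^{\pm1}$ of $w$. One may think of $\theta$ as a gradient of the data along the lift.

**Lemma 1.** *Under Assumption 1 there are matrices $X,Z$ with*

$$
(I-\mathsf A_{\mathcal H})X=\mathsf B_{\mathcal H},\quad
\mathsf A_{\mathcal H}^kX\to0,\quad
\mathsf C_{\mathcal H}X+\mathsf D_{\mathcal H}=\Gamma,\quad
\mathsf C_{\mathcal H}=Z(I-\mathsf A_{\mathcal H}). \tag{6}
$$

*If $m<2l\beta$, there are also $\theta\ne0$ and $\chi\in\mathbb R^n$ with*

$$
\sum_w(\mathsf B_w+\mathsf A_wX)\,\theta(w)=(I-\mathsf A_{\mathcal H})\chi. \tag{7}
$$

*Proof.* Convergence from $\psi^0=0$ shows that $X:=\sum_{k\ge0}\mathsf A_{\mathcal H}^k\mathsf B_{\mathcal H}$ exists. This gives the first two relations, and (3) gives the third. Every fixed point for $u=0$ has output zero. So $\mathsf C_{\mathcal H}$ vanishes on $\ker(I-\mathsf A_{\mathcal H})$, which gives $Z$. Finally, the left side of (7) is linear in $\theta\in\mathbb R^{2l\beta}$, while the range of $I-\mathsf A_{\mathcal H}$ has codimension $m$. ∎

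If $m<2l\beta$, fix $\theta,\chi$ as in (7). Otherwise fix any $\theta\neq0$ and put $\chi=0$.

### C. Construction of the Networks

We need networks on which zero-mean data vary at a small rate $t$ in the direction $\theta$, while $\lambda$ is still of order $t^2$. We first build a continuous model.

Choose a basis $\theta_{e_1},\dots,\theta_{e_r}$ of the span of the $\theta_e$, and let $\Theta$ have these columns. Write $\theta_e=\Theta\nu_e$, so that $\nu_{e_j}$ is the $j$th unit vector. Let $\mathbb S$ be the unit sphere of $\mathbb R\times\mathbb R^r\times\mathbb R^3$, with points $y=(g,Y,Y')$. We use the following rotations:

- $R_e(t)=\exp(4t\,\Xi_e)$ for $1\le e\le\beta$, where $\Xi_e(g,Y,Y')=(-\nu_e^TY,\,g\nu_e,\,0)$.
- $R_0(t)$, the rotation by $4t$ in the $(g,Y_1')$ plane.
- $P_1,P_2,P_3$, the rotations of $Y'$ by $\arccos(-3/5)$ about its three axes.

Let $\mathcal I=\{0,1,2,3\}^\beta$ and $\mathcal M=\mathcal I\times\mathbb S$, with the uniform measure. Define

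$$
\pi_e^t(b,y)=(b+\mathbf 1_e \bmod 4,\ R_{b,e}\,y),
$$

where $\mathbf 1_e$ is the $e$th unit vector and $R_{b,e}=R_e(t)$ if $b_e=3$. The pairs $(b,e)$ with $b_e<3$ are the edges of a grid on $\mathcal I$. Fix a spanning tree of this grid. Since $\beta\ge2$, at least nine grid edges lie outside it. Assign $R_0(t),P_1,P_2,P_3$ to four of them, and call two others *reserved*. All remaining pairs, including the reserved ones, receive the identity.

**Lemma 2.** *For each $t\in\mathbb R$ there is a sequence of lifts, with $|V|\to\infty$ and maps $\iota:V\to\mathcal M$, with the following properties.*

*(i) The image of the uniform measure under $\iota$ converges weakly to the measure on $\mathcal M$, and $\max_{v,e}\operatorname{dist}(\iota(\pi_ev),\pi_e^t\iota(v))\to0$.*

*(ii) If $t=\pi/(8q)$ for a positive integer $q$, then all sufficiently late lifts are connected and satisfy $ct^2\le\lambda\le Ct^2$, with $c,C$ independent of $q$.*

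*Proof.* See Appendix A. ∎

Write $\mathsf A(t),\dots,\mathsf D(t)$ for the operators (5) on $\mathcal M$. We restrict them to functions that are linear in $y$ for each $b$. These form finite-dimensional spaces independent of $t$, on which the operators are analytic in $t$.

The maps $\pi_e^t$ are isometries, so (i) extends to every fixed word. Consequently, for fixed $t$ and $k$, the norms of the $k$th state and output on the lifts converge to those on $\mathcal M$, when the initial state and data are composed with $\iota$. We call this *transfer*. In particular, Assumption 2 gives

$$
\|\mathsf A(t)^k\|\le K\qquad\text{for all }k\ge0\text{ and all real }t. \tag{8}
$$

### D. Persistence of the Error

On $\mathcal M$, take the zero-mean data

$$
u_t(b,y)=\Theta Y+t\,g\sum_eb_e\theta_e.
$$

Run (5) from $\psi^0=0$. Put $\alpha_k(t)=\langle\Gamma u_t,o^k\rangle$ and $\kappa=\|\Gamma u_0\|^2>0$.

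**Lemma 3.** *Under Assumptions 1 and 2, as $t\downarrow0$ and $k\to\infty$ in any manner,*

$$
|\alpha_k(t)-\kappa|\le o(1)+
\begin{cases}
Ckt^3,&m<2l\beta,\\
Ckt^2,&m\ge 2l\beta.
\end{cases}
$$

*Proof.* See Appendix B. ∎

Below the threshold, the error thus lasts for order $t^{-3}$ iterations. The next lemma, which uses stability for both signs of $t$, will improve this to $t^{-4}$.

**Lemma 4.** *Let an analytic matrix family have spectral radius at most one for all real $t$ near zero. There are $c,C>0$ such that, for small $t>0$, each eigenvalue $z$ satisfies $|z|\le1-ct^2$ or $|z|\ge1-Ct^4$.*

*Proof.* See Appendix C. ∎

## IV. Consequences for Splitting Algorithms

### A. The Douglas-Rachford Algorithm

The algorithm of [1] uses a weight matrix $W$ with $W\mathbf 1=0$, whose off-diagonal entries are negative on the oriented edges and zero elsewhere. It also uses a design matrix $\Phi$ determined by its step sizes. To apply it to (2), take aggregation matrices $A_i/N$ and costs $J_i(x_i,\sigma_i)=f_i(x_i,\sigma_i+A_ix_i/N)$, with no local or resource constraints.

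**Theorem 2.** *Suppose $\beta\ge2$ and the orientation of $\mathcal H$ is strongly connected. On $\mathcal H$, fix any such $W$ and any step sizes that make $\Phi$ strictly diagonally dominant. Copy them to the lifts, and use a constant relaxation parameter $\gamma\in(0,1)$. Then, for some $\varepsilon,c>0$, the algorithm of [1] has $T_\varepsilon\ge c\lambda^{-2}$ along a sequence of connected lifts with $\lambda\to0$.*

*Proof.* The local updates in [1] have the form (4). They depend on $N$ only through $A_i/N\to0$ and $(N-1)A_i/N\to A_i$. This dependence is continuous, because the proximal problems are strongly convex and each local constraint matrix contains the block $-I_l$. The limiting rule is the same DR iteration applied to the KKT system of

$$
\begin{aligned}
\text{minimize}\quad&\textstyle\sum_if_i(x_i,\sigma_i)\\
\text{subject to}\quad&x_i'-\sigma_i=W_{ii}y_i+\textstyle\sum_{j\to i}W_{ji}y_{ji},\\
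&\sigma_i=\sigma_j,\quad y_{ji}=y_j\quad\text{for each edge }j\to i.
\end{aligned} \tag{9}
$$

On $\mathcal H$, strong connectivity gives $\operatorname{range}W^T=\mathbf 1^\perp$. So (9) is equivalent to (2). Both split operators remain maximally monotone, and the DR convergence theorem [14, Thm. 26.11] gives Assumption 1. The iteration is nonexpansive in the $\Phi$-norm. Diagonal dominance bounds the condition number of $\Phi$ on all lifts, which gives Assumption 2.

The first split operator is single-valued and linear for $u=0$. Hence the fixed points correspond linearly and bijectively to the KKT points of (9). At such a point $x=0$ and $\sigma=0$. Stationarity in $x_i'$ forces the multiplier of the first constraint to vanish. Stationarity in $y_{ji}$ then forces the multiplier of $y_{ji}=y_j$ to vanish.

What remains free is $y\in\ker(W^T\otimes I_l)$, of dimension $l$, and a circulation of multipliers for $\sigma_i=\sigma_j$, of dimension $l\beta$. Thus $m=l(\beta+1)<2l\beta$, and the last assertion of Theorem 1 applies. ∎

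### B. Algorithms Attaining the Bounds

Sharpness follows from the primal-dual method of [15], in the proximal-point form of [16]. Agent $i$ keeps $\omega_i=(x_i,z_i,p_i)$, where $z_i,p_i\in\mathbb R^l$ estimate the aggregate and its price. Define the maximally monotone operator

$$
\mathcal T_i(\omega_i)=\{(d_x+A_i^Tp_i,\ d_z-p_i,\ z_i-A_ix_i):(d_x,d_z)\in\partial f_i(x_i,z_i)\},
$$

and let $\mathcal T$ be the product of the $\mathcal T_i$.

Let $M$ be the node-by-edge incidence matrix (*edge version*) or the Laplacian (*node version*). Keep a multiplier $\eta$ with $2l$ entries per column of $M$. Let $\mathsf M\eta$ have zero $x$-components and $(z,p)$-components $(M\otimes I_{2l})\eta$. With $\Delta$ a bound on the degrees and $\tau=1/(4\Delta)$, iterate

$$
\begin{aligned}
\omega^{k+1}&=(I+\tau\mathcal T)^{-1}(\omega^k-\tau\mathsf M\eta^k),\\
\eta^{k+1}&=\eta^k+\tau\mathsf M^T(2\omega^{k+1}-\omega^k).
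\end{aligned} \tag{10}
$$

By a KKT point of (1) we mean a pair $(x,p)$ for which there are $d_i$ with average $p$ and $(-A_i^Tp,d_i)\in\partial f_i(x_i,s(x))$.

**Theorem 3.** *Suppose the graph is connected and (1) has a KKT point. Put $a=1$ for the edge version and $a=2$ for the node version.*

*(i) From every initial state, (10) converges and $x^k$ tends to a minimizer.*

*(ii) Suppose each $f_i$ is $\mu$-strongly convex and $L$-smooth, $\|A_i\|\le L$, and $A_iA_i^T\succeq\mu I$. Then the distance of the state to its limit is at most $\sqrt3\,(1+c\lambda^a)^{-k/2}$ times the initial distance, where $c=c(\mu,L,\Delta)>0$.*

*(iii) On (2), both versions are local rules satisfying Assumptions 1 and 2, and on every connected lift*

$$
T_\varepsilon=O\big(\lambda^{-a}\log(2+1/(\varepsilon\lambda))\big).
$$

*The edge version has $m=2l\beta$, and the node version has $m=2l$.*

*Proof.* See Appendix E. ∎

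For (2) on a $\Delta$-regular graph, the edge version stores $l(\Delta+4)$ scalars per agent on average. Corollary 1 shows that $l(\Delta-2)$ is too few for this speed. The node version stores $6l$ and attains the best exponent possible below the threshold.

Two modifications explain the role of Assumption 1. Storing $\mathsf M\eta$ in place of $\eta$ reproduces the edge version with $6l$ scalars per agent, but requires an initial sum of zero. Storing node potentials whose differences are $\eta$ also uses $6l$ scalars and allows any initialization. The potentials then generally grow linearly with time, as in [5].

## V. Conclusions and Future Directions

For local rules satisfying Assumptions 1 and 2 over a base graph with $\beta\ge2$, the best worst-case exponent of $1/\lambda$ is two when fewer than $2l\beta$ conserved quantities are allowed. It drops to one when $2l\beta$ are allowed. On the test problem, constant memory per agent matches the lower bound for the algorithm of [1] up to a logarithm, and memory linear in the degree halves the exponent. No rule in the class achieves both improvements.

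We do not know whether the threshold survives without Assumption 2, that is, whether transient amplification that grows with the network can replace memory. It also remains open whether rules that adapt their coefficients during the run face a similar barrier.

## Appendix

### A. Proof of Lemma 2

We use two published spectral gaps.

- By [17], every zero-mean $F\in L^2(S^2)$ satisfies $\sum_{j=1}^3\|F\circ P_j-F\|^2\ge(6-2\sqrt5)\|F\|^2$.
- By [18], for every large $J$ there are permutations $\varsigma_1,\varsigma_2$ of $\{1,\dots,J\}$ such that $\sum_{j=1}^2\|F\circ\varsigma_j-F\|^2\ge\frac12\|F\|^2$ for every zero-mean $F$.

*Construction.* Partition $\mathbb S$ into finitely many cells of equal measure and diameter at most $\delta$. For each rotation $R$ in use, the matrix

$$
Q_R(U,U')=\Pr(Ry\in U'\mid y\in U),
$$

indexed by cells, is doubly stochastic. Write it as a convex combination of permutation matrices and perturb the positive weights to rational ones. This gives a rational doubly stochastic matrix $\tilde Q_R\ge Q_R/2$ with the same support.

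Take a large $J$ that clears all denominators. Let $V'$ consist of a fiber of $J$ points for each cell. Choose a permutation $\hat R$ of $V'$ that sends exactly $J\tilde Q_R(U,U')$ points from fiber $U$ to fiber $U'$. For $R=I$, choose the identity.

Put $V=\mathcal I\times V'$ and $\pi_e(b,v')=(b+\mathbf 1_e\bmod4,\hat R_{b,e}v')$. On the two reserved edges, apply instead $\varsigma_1$ and $\varsigma_2$ within every fiber. Let $\iota$ keep $b$ and send each fiber to a chosen point of its cell. The distance in (i) is then at most $2\delta$. Letting $\delta\to0$ and $J\to\infty$ proves (i).

*Reduction to the sphere.* Let $t=\pi/(8q)$, and let $F$ be a real function on the agents $(i,b,v')$. Define $\mathcal E\ge0$ by

$$
\mathcal E^2=\frac1{|V'|}\sum_{\text{links}}(\text{difference of }F\text{ across the link})^2.
$$

The two spanning trees connect all pairs $(i,b)$ by links that act as the identity on $V'$. Hence every slice $F(i,b,\cdot)$ is within $C\mathcal E$ of one fixed slice $F_0$. It follows that each permutation of $V'$ in use moves $F_0$ by at most $C\mathcal E$.

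Let $\bar F$ be the fiberwise average of $F_0$, which we also view as a function on $\mathbb S$. The reserved edges give $\|F_0-\bar F\|\le C\mathcal E$. Set $D(R)=\|\bar F\circ R-\bar F\|_{L^2(\mathbb S)}$. Since $Q_R\le2\tilde Q_R$, every rotation in use satisfies

$$
D(R)\le\sqrt2\,\|\bar F\circ\hat R-\bar F\|_{L^2(V')}\le C\mathcal E.
$$

Note that $D(RR')\le D(R)+D(R')$ and $D(R^{-1})=D(R)$.

*Generating all rotations.* Apply the gap of [17] on each two-sphere obtained by fixing $(g,Y)$, and integrate. This shows that $\bar F$ is within $C\mathcal E$ of a function invariant under rotations of $Y'$. Thus $D(R)\le C\mathcal E$ for every rotation of $Y'$.

The powers $R_{e_j}(t)^q$ and $R_0(t)^q$ are quarter-turns in the planes $(g,Y_j)$ and $(g,Y_1')$. They satisfy $D\le Cq\mathcal E$. Together with the quarter-turns of $Y'$, they generate every permutation of the coordinates up to signs, by products of bounded length.

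Every rotation in a coordinate plane is therefore conjugate, by such a product, to a rotation of $Y'$. Every element of $SO(r+4)$ is a product of at most $\binom{r+4}{2}$ rotations in coordinate planes. Hence $D(R)\le Cq\mathcal E$ for all $R\in SO(r+4)$.

Averaging over $R$ shows that $\bar F$ is within $Cq\mathcal E$ of a constant. All slices of $F$ are then within $Cq\mathcal E$ of that same constant. This proves connectivity and $\lambda\ge c/q^2$.

Finally, the function $g\circ\iota$ changes by at most $Ct+2\delta$ across each link, and its variance tends to $1/(r+4)$. Its Rayleigh quotient gives $\lambda\le Ct^2$ for small $\delta$. ∎

### B. Proof of Lemma 3

Under each $\pi_e^t$, the coordinate $g$ changes by $O(t)$. If $b_e<3$, then $Y$ is unchanged and $b_e$ increases by one. If $b_e=3$, then $\Theta Y$ increases by $4tg\theta_e+O(t^2)$ and $b_e$ decreases by three. In both cases $u_t$ increases by $tg\theta_e+O(t^2)$. Therefore, for every fixed word $w$ and uniformly in $v\in\mathcal M$,

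$$
u_t(wv)=u_t(v)+t\,g(v)\,\theta(w)+O(t^2),\qquad g(wv)=g(v)+O(t). \tag{11}
$$

We omit $t$ from the operators. Define an approximate equilibrium and its residual by

$$
\xi=Xu_t+t\,g\chi,\qquad \rho=\mathsf A\xi+\mathsf Bu_t-\xi.
$$

By (6) and (11),

$$
\rho=t\,g\Big[\sum_w(\mathsf B_w+\mathsf A_wX)\theta(w)-(I-\mathsf A_{\mathcal H})\chi\Big]+O(t^2).
$$

Thus $\|\rho\|=O(t)$ always, and $\|\rho\|=O(t^2)$ when (7) holds.

Put $h=\Gamma u_t$, $\zeta=Z^Th$ and $\rho'=\mathsf C^*h-(I-\mathsf A)^*\zeta$. The maps preserve measure, so adjoints are obtained by transposing the coefficients and inverting the words. Hence (11) and the last relation in (6) give $\|\rho'\|=O(t)$.

Since $\psi^{k+1}-\xi=\mathsf A(\psi^k-\xi)+\rho$ and $\psi^0=0$,

$$
\psi^k=\xi-\mathsf A^k\xi+\sum_{j<k}\mathsf A^j\rho.
$$

Using $\mathsf C^*h=(I-\mathsf A)^*\zeta+\rho'$ on the last sum, we obtain

$$
\alpha_k=\langle h,\mathsf C\xi+\mathsf Du_t\rangle-\langle h,\mathsf C\mathsf A^k\xi\rangle+\langle\zeta,(I-\mathsf A^k)\rho\rangle+\sum_{j<k}\langle\rho',\mathsf A^j\rho\rangle.
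$$

The first term is $\kappa+O(t)$ by (6) and (11). For the second, fix $j$. For $k\ge j$, (8) and (11) give

$$
\|\mathsf A^k\xi\|\le K\|\mathsf A^j\xi\|\le C\|\mathsf A_{\mathcal H}^jX\|+C_jt.
$$

As $j$ is arbitrary, (6) shows that this term is $o(1)$. By (8), the third term is $O(t)$ and the fourth is at most $Ckt\|\rho\|$ in modulus. ∎

### C. Proof of Lemma 4

By Puiseux's theorem [19, Ch. II], there is an integer $d\ge1$ such that, after substituting $t=\tau^d$, the eigenvalues are holomorphic functions $z(\tau)$ near zero. A branch with $|z(0)|<1$ satisfies the first alternative.

For a branch with $|z(0)|=1$, write

$$
\varphi(\tau):=-\log|z(\tau)|=\operatorname{Re}\sum_{j\ge1}c_j\tau^j.
$$

Let $\tau>0$ be small. If $\varpi^{2d}=1$, then $(\varpi\tau)^d=\pm t$ is real, so $\varphi(\varpi\tau)\ge0$. Summing over all such $\varpi$ gives

$$
0\le\varphi(\tau)\le2d\,(\operatorname{Re}c_{2d})\,t^2+O(t^4).
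$$

If $\operatorname{Re}c_{2d}=0$, the second alternative holds. Otherwise $\operatorname{Re}c_{2d}>0$. The bound $\varphi(\tau)=O(t^2)$ forces $\operatorname{Re}c_j=0$ for $j<2d$. So $\varphi(\tau)=(\operatorname{Re}c_{2d})t^2+o(t^2)$, and the first alternative holds. There are finitely many branches, so the constants can be chosen uniformly. ∎

### D. Proof of Theorem 1

Suppose first that $m<2l\beta$. We claim that, for some $c_0>0$ and every small $t>0$,

$$
|\alpha_k(t)|\ge c_0\qquad\text{for some }k\ge t^{-4}. \tag{12}
$$

The number $\alpha_k$ is a linear functional of $\tilde{\mathsf A}^k[0;1]$, of norm bounded as $t\to0$, where

$$
\tilde{\mathsf A}=\begin{bmatrix}\mathsf A(t)&\mathsf B(t)u_t\\0&1\end{bmatrix}.
$$

This matrix has bounded norm and a fixed size $n_0$. Its eigenvalues are $1$ and those of $\mathsf A(t)$. By (8) and Lemma 4, each is either *fast*, with $|z|\le1-ct^2$, or *slow*, with $1-Ct^4\le|z|\le1$. Split $\alpha_k=\alpha_k^{\rm f}+\alpha_k^{\rm s}$ by the corresponding spectral projections.

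The circle $|z|=1-ct^2/2$ is at distance at least $ct^2/4$ from the spectrum. By Cramer's rule the resolvent on it is $O(t^{-2n_0})$, and Cauchy's formula gives

$$
|\alpha_k^{\rm f}|\le Ct^{-2n_0}(1-ct^2/2)^k.
$$

This is $o(1)$ uniformly for $k\ge k_1:=\lceil t^{-5/2}\rceil$. Lemma 3 then gives $\alpha^{\rm s}_{k_1}\to\kappa$.

Let $k_2=\lceil t^{-4}\rceil$. By the Cayley-Hamilton theorem, the sequence $j\mapsto\alpha^{\rm s}_{k_1+jk_2}$ obeys the linear recurrence whose monic characteristic polynomial has the roots $z^{k_2}$. Here $z$ runs over the slow eigenvalues, with multiplicity. The degree is at most $n_0$, and the moduli of the coefficients sum to at most $2^{n_0}$. The constant coefficient has modulus at least $(1-Ct^4)^{n_0k_2}\ge c_1>0$. Therefore

$$
\max_{1\le j\le n_0}|\alpha^{\rm s}_{k_1+jk_2}|\ge c_12^{-n_0}|\alpha^{\rm s}_{k_1}|,
$$

which proves (12).

Now fix $t=\pi/(8q)$ with $q$ large, and take $k$ from (12). On the lifts of Lemma 2, use the data $u_t\circ\iota$. By (3) and Jensen's inequality,

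$$
\frac{\|x^k-x^*\|}{\|u\|}\ge\frac{\|o^k\|_{L^2(V)}-\|\Gamma\bar u\|}{\|u_t\circ\iota\|_{L^2(V)}}.
$$

Along the sequence, $\bar u\to0$. By transfer and the Cauchy-Schwarz inequality, the limit of the right side is at least $c_0/(\|\Gamma u_t\|\|u_t\|)$. This exceeds $2\varepsilon$ for some $\varepsilon>0$ independent of $q$.

Choose $\mathcal G_q$ late enough in the sequence that the error ratio exceeds $\varepsilon$ and Lemma 2(ii) applies. Then $\lambda(\mathcal G_q)\to0$ and

$$
T_\varepsilon(\mathcal G_q)>k\ge t^{-4}\ge c\,\lambda(\mathcal G_q)^{-2}.
$$

If $m\ge2l\beta$, Lemma 3 gives $\alpha_k\ge\kappa/2$ at $k=\lfloor c_2t^{-2}\rfloor$, for a small fixed $c_2>0$ and all small $t$. The same transfer gives $T_\varepsilon\ge c\lambda^{-1}$.

Finally, $N\to\infty$ along the lifts of Lemma 2 while $t$ and $k$ stay fixed. If the coefficients depend on $N$ and converge, the operators in (5) differ from those of the limiting rule by $o(1)$ in norm. The limit of $\|o^k\|$ is then unchanged, which proves the last assertion. ∎

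### E. Proof of Theorem 3

(i) Put $\psi=(\omega,\eta)$ and

$$
\mathcal F(\psi)=(\mathcal T\omega+\mathsf M\eta,\,-\mathsf M^T\omega),\qquad
\Phi=\begin{bmatrix}I&-\tau\mathsf M\\-\tau\mathsf M^T&I\end{bmatrix}.
$$

Since $\|\mathsf M\|\le2\Delta$, we have $\frac12I\preceq\Phi\preceq\frac32I$. Iteration (10) is equivalent to $\Phi(\psi^k-\psi^{k+1})\in\tau\mathcal F(\psi^{k+1})$. The operator $\mathcal F$ is a subdifferential plus a skew linear map, so it is maximally monotone. Thus (10) is a proximal-point iteration in the $\Phi$-norm. It is nonexpansive in that norm and converges to a zero of $\mathcal F$ whenever one exists [14, Ch. 23].

In both versions, $\ker M^T$ consists of the constant vectors and $\operatorname{range}M$ of the zero-sum vectors. Hence $\omega$ extends to a zero exactly when $z_i=s(x)$ and $p_i=p$ for a KKT point $(x,p)$. Summing the subgradient inequalities at a KKT point shows that $x$ minimizes (1).

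(ii) Let $\psi^*$ be the limit, $d=\psi^k-\psi^{k+1}$ and $e=\psi^{k+1}-\psi^*$. Strong convexity gives

$$
\|\psi^k-\psi^*\|_\Phi^2\ge\|e\|_\Phi^2+\|d\|_\Phi^2+2\tau\mu(\|e_x\|^2+\|e_z\|^2). \tag{13}
$$

Set $b=\|d\|+\|e_x\|+\|e_z\|$, and consider the identity $\Phi d=\tau(\mathcal F(\psi^{k+1})-\mathcal F(\psi^*))$. Its $x$-rows, smoothness and $A_iA_i^T\succeq\mu I$ give $\|e_p\|\le Cb$. Its $(z,p)$-rows then give $\|\mathsf Me_\eta\|\le Cb$.

All increments of $\eta$ lie in $\operatorname{range}\mathsf M^T$, so $e_\eta$ does too. The smallest nonzero singular value of $\mathsf M$ is $\lambda^{a/2}$, and $\lambda\le2\Delta$. Hence $\|e\|_\Phi^2\le C\lambda^{-a}b^2$. With (13), this yields

$$
\|\psi^k-\psi^*\|_\Phi^2\ge(1+c\lambda^a)\|\psi^{k+1}-\psi^*\|_\Phi^2,
$$

which proves (ii).

(iii) On (2), the resolvent in (10) is linear in the state and the data, and it acts agent by agent. So (10) is a local rule. Part (i) gives Assumption 1, and Assumption 2 holds with $K=\sqrt3$.

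From $\psi^0=0$, the limit satisfies $\|\omega^*\|\le C\|u\|$, $\|\mathsf M\eta^*\|\le C\|u\|$ and $\eta^*\in\operatorname{range}\mathsf M^T$. Thus $\|\psi^*\|\le C\lambda^{-a/2}\|u\|$, and (ii) gives the settling time.

For $u=0$, the fixed points are those with $\omega=0$ and $\eta\in\ker(M\otimes I_{2l})$. On $\mathcal H$, this space has dimension $2l\beta$ for the incidence matrix and $2l$ for the Laplacian. ∎

## References

[1] Y. Huang and J. Hu, "A primal decomposition approach to globally coupled aggregative optimization over networks," in *Proc. IEEE CDC*, 2021, arXiv:2109.12297.

[2] X. Li, L. Xie, and Y. Hong, "Distributed aggregative optimization over multi-agent networks," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[3] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. IEEE CDC*, 2006.

[4] B. Van Scoy, R. A. Freeman, and K. M. Lynch, "Design of robust dynamic average consensus estimators," in *Proc. IEEE CDC*, 2015.

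[5] I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, "Self-healing first-order distributed optimization," arXiv:2104.01959, 2021.

[6] G. Carnevale, N. Bastianello, G. Notarstefano, and R. Carli, "ADMM-tracking gradient for distributed optimization over asynchronous and unreliable networks," arXiv:2309.14142, 2023.

[7] "Bumpless transfer of distributed feedback realizations," arXiv:2612.12220, 2026.

[8] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

[9] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[10] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

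[11] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM STOC*, 1980.

[12] A. Bensoussan, J.-L. Lions, and G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*. North-Holland, 1978.

[13] F. Vigolo, "Measure expanding actions, expanders and warped cones," *Trans. Amer. Math. Soc.*, vol. 371, 2019.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[15] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vis.*, vol. 40, 2011.

[16] B. He and X. Yuan, "Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective," *SIAM J. Imaging Sci.*, vol. 5, 2012.

[17] A. Lubotzky, R. Phillips, and P. Sarnak, "Hecke operators and distributing points on the sphere," Parts I and II, *Comm. Pure Appl. Math.*, vols. 39 and 40, 1986 and 1987.

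[18] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, 2008.

[19] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
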